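# Moment Orders and Stationary Optimal Policies in Discounted Markov Decision Processes: Borel Models and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaquette proved that a finite discounted Markov decision process has a stationary policy which lexicographically maximizes the alternately signed moments of the return. We prove this for arbitrary signs and Borel state spaces, assuming compact action sets, semicontinuous rewards satisfying a growth condition, and setwise or weakly continuous transitions (with the usual accompanying hypotheses in the weak case). We then prove a converse. Suppose that a preorder on bounded return distributions satisfies the independence axiom and is preserved by mixing. If it admits stationary optimal policies in all finite models with one fixed discount factor, then it is a lexicographic order of signed moments. Continuity, monotonicity and completeness of the preorder are not assumed. Neither of the two axioms can be omitted.

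## 1. Introduction

This paper asks which rankings of the distribution of total discounted return can always be optimized by a stationary policy. Expected return is the classical example. Jaquette ([5], Theorem 1) found another for finite state and action spaces: maximize the mean, then minimize the second moment, then maximize the third, and so on. We extend his theorem to Borel models. We also show that, under two axioms about mixtures, the only further examples come from changing the signs or stopping the list.

Section 2 gives the definitions and discusses earlier work. Section 3 constructs a stationary optimal policy for every moment order, under compactness, continuity and growth conditions, and identifies all optimal policies. Section 4 proves the converse and derives an axiomatic characterization of Jaquette's own criterion. Section 5 shows that both axioms are needed.

## 2. Preliminaries

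The state space $S$ and the action space $A$ are Borel subsets of Polish spaces. The admissible pairs form a Borel set $K\subset S\times A$ whose sections $K(x)$ are nonempty and compact. The reward $r(x,a)$ and the transition law $p(dy\mid x,a)$ are Borel on $K$, and the discount factor satisfies $0<\beta<1$. We write
$$Pv(x,a)=\int v(y)\,p(dy\mid x,a).$$
A model is *finite* if $S$ and $A$ are finite.

Policies are Borel, and may be randomized and depend on the whole history. The state and action at time $t$ are $X_t$ and $A_t$. Unless it is called randomized, a *stationary* policy is one with $A_t=f(X_t)$ for a fixed Borel function $f$. The partial and total returns are
$$Y_t=\sum_{u<t}\beta^u r(X_u,A_u),\qquad R=\lim_{t\to\infty}Y_t .$$

We assume that there are a Borel function $b\ge1$, a number $\alpha\in[1,1/\beta)$ and constants $d_n\ge 0$ such that, on $K$,
$$|r(x,a)|\le b(x),\qquad P(b^n)(x,a)\le\alpha^n b(x)^n+d_n\quad(n\ge1).\tag{2.1}$$
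For bounded rewards a constant $b$ will do. By induction, $E\,b(X_t)^n\le\alpha^{nt}(b(x)^n+td_n)$ under any policy started at $x$. Thus, in $L^n$ norm,
$$\sum_t\beta^t\|b(X_t)\|_n<\infty .\tag{2.2}$$
Hence $Y_t\to R$ almost surely and in every $L^n$. The moments $M_n(x,\pi)=E_x^\pi R^n$ are therefore finite.

For a measure $\mu$ on the line put $m_n(\mu)=\int x^n\,d\mu$. Let $\varepsilon=(\varepsilon_1,\varepsilon_2,\dots)$ be a sequence of signs $\pm1$ of length $N\in\{0,1,\dots,\infty\}$. The *moment order* of $\varepsilon$ ranks laws lexicographically by the numbers $\varepsilon_nm_n(\mu)$. When $N=0$, all laws are indifferent. A policy is *$\varepsilon$-optimal from $x$* if its return law is at least as good in this order as that of every policy started at $x$. Jaquette's criterion has $N=\infty$ and $\varepsilon_n=(-1)^{n+1}$.

For existence we use either of the following standard conditions.

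**(S)** For each $x$, the function $\varepsilon_1r(x,\cdot)$ is upper semicontinuous (u.s.c.), and $p(B\mid x,\cdot)$ is continuous for every Borel set $B$.

**(W)** The function $\varepsilon_1r$ is u.s.c. on $K$, the law $p$ is weakly continuous on $K$, and $b$ is continuous. Moreover $K(\cdot)$ is upper hemicontinuous: if $x_k\to x$ and $a_k\in K(x_k)$, then a subsequence of $(a_k)$ converges to a point of $K(x)$.

For the converse, let $\mathcal P$ be the set of probability laws on the line with bounded support. A *criterion* is a preorder (a reflexive, transitive relation) $\succeq$ on $\mathcal P$ that satisfies two axioms.

**(A1) Independence.** For $\mu,\nu,\rho\in\mathcal P$ and $0<q<1$, we have $\mu\succeq\nu$ if and only if $q\mu+(1-q)\rho\succeq q\nu+(1-q)\rho$.

**(A2) Mixing.** Let $\mu_\theta,\nu_\theta$ be Borel families of laws on one bounded interval, indexed by a Borel set of real numbers. If $\mu_\theta\succeq\nu_\theta$ for every $\theta$, then $\int\mu_\theta\,d\sigma\succeq\int\nu_\theta\,d\sigma$ for every probability measure $\sigma$ on the index set.

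Expected utility with a locally bounded Borel utility is a criterion, and so are the usual stochastic dominance orders. So is lexicographic comparison by any sequence of such utilities. To verify (A2) in that case, note that the first utility difference is nonnegative for all $\theta$. If its integral vanishes, it vanishes almost everywhere, and one passes to the next utility. In particular, moment orders are criteria.

Jaquette [5] treated finite models, deterministic Markov policies and four sign patterns, using Laplace transforms near the origin. Bäuerle, Pitera and Stettner ([2], Theorem 4.1 and Remark 4.2) point out gaps in that transform argument and repair it, again for finite models. Kadota, Kurano and Yasuda [6] study moment optimality with countably many states and compact action sets, which is the most general earlier setting known to us. Shakerinava, Ravanbakhsh and Oberman [14] obtain stationary policies in finite models with finitely many lexicographic objectives and triangular discounting. In view of their work and the algorithm in [5], arbitrary signs in a finite model are a small step. The main new difficulty in Section 3 is case (W), where the higher optimal moments need not be semicontinuous.

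The closest precedents for the converse are in [10] and [11]. Marthe, Garivier and Vernade ([10], Theorem 2) show that, for undiscounted finite horizons, the Wasserstein continuous functionals that dynamic programming can optimize are equivalent to linear or exponential utilities. Continuity excludes every moment order with $N\ge2$. Rowland et al. [11] characterize moments among finite families of expectations that satisfy a closed Bellman recursion. Below we assume neither a numerical representation nor a recursion. Both follow from (A1), (A2) and the existence of stationary optimal policies.

## 3. Every moment order has a stationary optimal policy

**Theorem 1.** *Let $\varepsilon$ be a sign sequence of length $1\le N\le\infty$. Let the model of Section 2 satisfy (2.1) and either (S) or (W). Then there is a Borel set $K_*\subset K$, with nonempty compact sections, such that a policy is $\varepsilon$-optimal from $x$ if and only if, started at $x$, it has $(X_t,A_t)\in K_*$ almost surely for all $t$. In particular, one stationary policy is $\varepsilon$-optimal from every state.*

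We use the following case of the Arsenin–Kunugui theorem ([7], Theorem 18.18). A Borel subset of $S\times A$ with compact sections has a Borel projection on $S$, and it contains the graph of a Borel function on that projection.

Let $\mathcal B_n$ be the space of Borel functions $v$ with $v/b^n$ bounded. Starting from $v_0=1$ and $K_0=K$, we seek $v_n\in\mathcal B_n$ and Borel sets $K_n$ as follows. Put
$$g_n=\sum_{j=0}^{n-1}\binom nj\beta^jr^{n-j}Pv_j,\qquad Q_n=g_n+\beta^nPv_n,$$
and require
$$\varepsilon_nv_n(x)=\max_{a\in K_{n-1}(x)}\varepsilon_nQ_n(x,a),\qquad
K_n=\{(x,a)\in K_{n-1}:Q_n(x,a)=v_n(x)\}.\tag{3.1}$$
For a given initial state, a policy *stays in* a set if $(X_t,A_t)$ belongs to that set almost surely for all $t$.

**Lemma 3.1.** *Suppose that (3.1) holds for the indices $1,\dots,n$, and that $\pi$, started at $x$, stays in $K_{n-1}$. Then $\varepsilon_nM_n(x,\pi)\le\varepsilon_nv_n(x)$, with equality if and only if $\pi$ stays in $K_n$.*

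**Proof.** Let $\mathcal F_t$ be generated by $X_0,A_0,\dots,X_t,A_t$, and put
$$Z_t=\sum_{j=0}^n\binom njY_t^{n-j}\beta^{tj}v_j(X_t).$$
Then $Z_0=v_n(x)$. By Hölder's inequality, the term with index $j\ge1$ has $L^1$ norm at most a constant times $\|Y_t\|_n^{n-j}(\beta^t\|b(X_t)\|_n)^j$. So (2.2) gives $EZ_t\to M_n(x,\pi)$.

Substitute $Y_{t+1}=Y_t+\beta^tr(X_t,A_t)$ and use $\binom ni\binom{n-i}{j-i}=\binom nj\binom ji$. With $Q_0=1$, this gives
$$E[Z_{t+1}\mid\mathcal F_t]=\sum_{j=0}^n\binom njY_t^{n-j}\beta^{tj}Q_j(X_t,A_t).$$
On $K_{n-1}$ we have $Q_j=v_j$ for $j<n$. Telescoping therefore yields
$$\varepsilon_n\{M_n(x,\pi)-v_n(x)\}=\sum_{t\ge0}\beta^{tn}E\big[\varepsilon_n\{Q_n(X_t,A_t)-v_n(X_t)\}\big].$$
Each integrand is nonpositive, and vanishes exactly when $(X_t,A_t)\in K_n$. ∎

Under (W) we shall solve (3.1) by refining the topology of $S$ at each stage. The next lemma shows that weak continuity survives the refinement along maximizing actions.

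**Lemma 3.2.** *Let $\mu_k\to\mu$ weakly, where these are probability laws on a separable metric space with metric $d$. Let $h$ be a real u.s.c. function whose second moments under $\mu,\mu_1,\mu_2,\dots$ are bounded. If $\int h\,d\mu_k\to\int h\,d\mu$, then $\mu_k\to\mu$ weakly for the metric $d(x,y)+|h(x)-h(y)|$.*

**Proof.** By Skorokhod's representation theorem, there are random elements $\xi_k\to\xi$ almost surely with laws $\mu_k$ and $\mu$. Semicontinuity gives $(h(\xi_k)-h(\xi))^+\to0$ almost surely. Uniform integrability gives the same convergence in $L^1$. Since $E[h(\xi_k)-h(\xi)]\to0$, the negative parts also tend to zero in $L^1$. Thus $\xi_k\to\xi$ in probability for the new metric. ∎

**Lemma 3.3.** *Under the hypotheses of Theorem 1, equations (3.1) can be solved successively for all finite $n\le N$, and each $K_n$ has nonempty compact sections.*

**Proof.** Suppose that the stages before $n$ are complete. Then $|g_n(x,a)|$ is at most a constant times $b(x)^n$. We need a fixed point $h\in\mathcal B_n$ of
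$$Lh(x)=\sup_{a\in K_{n-1}(x)}\{\varepsilon_ng_n(x,a)+\beta^nPh(x,a)\},$$
with the supremum attained, and we then set $v_n=\varepsilon_nh$. By (2.1), $L$ is Lipschitz for the norm $\sup|h|/(b^n+D)$ with constant $\beta^n\max(\alpha^n,1+d_n/D)$. This is less than one for large $D$. It therefore suffices to find a nonempty closed subset of $\mathcal B_n$ that $L$ preserves and on which the supremum is attained.

We shall use the following consequence of (2.1). If $v\in\mathcal B_j$, then $P(v^2)(x,a)$ is bounded wherever $b(x)$ is bounded. On such sets $Pv$ is the uniform limit of the integrals of the truncations of $v$.

*Case (S).* The function $Pv(x,\cdot)$ is continuous for bounded Borel $v$, and hence for all $v\in\mathcal B_j$. If $n\ge2$, then $r(x,\cdot)=v_1(x)-\beta Pv_1(x,\cdot)$ on $K_{n-1}(x)$, so $g_n(x,\cdot)$ is continuous there. If $n=1$, then $\varepsilon_1g_1=\varepsilon_1r$.

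In both cases the expression defining $Lh$ is u.s.c. in $a$. It attains its maximum on a nonempty compact set. The set $\{Lh\ge c\}$ is the projection of a Borel set with compact sections, so it is Borel. Thus $L$ preserves $\mathcal B_n$, and the stage is complete.

*Case (W).* Let $d$ be the metric of $S$, and let $S_n$ denote $S$ with the metric
$$d(x,y)+\sum_{j=1}^n|v_j(x)-v_j(y)|.$$
This space is separable and has the same Borel sets as $S$. Give $K_n$ the topology of $S_n\times A$. We carry three assertions through the induction:

(i) $K_n(\cdot)$ is upper hemicontinuous on $S_n$;

(ii) $p$ is weakly continuous from $K_n$ to the laws on $S_n$;

(iii) if $n\ge1$, then $r$ is continuous on $K_n$.

They hold for $n=0$. Assume them for $n-1$. By (ii), truncation and the continuity of $b$, the function $Pv$ is u.s.c. on $K_{n-1}$ whenever $v\in\mathcal B_j$ is u.s.c. on $S_{n-1}$. In particular $Pv_j$ is continuous for $j<n$. Hence $g_n$ is continuous if $n\ge2$, while $\varepsilon_1g_1$ is u.s.c. by assumption.

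Now let $h\in\mathcal B_n$ be u.s.c. on $S_{n-1}$. The supremum in $Lh$ is attained. Applying (i) to a sequence of maximizers shows that $Lh$ is again u.s.c. The u.s.c. functions form a closed subset of $\mathcal B_n$, because $b$ is continuous. So $L$ has a u.s.c. fixed point $h$, which defines $v_n$ and $K_n$.

To prove (i), let $x_k\to x$ in $S_n$ and $a_k\in K_n(x_k)$. Along a subsequence, $a_k\to a\in K_{n-1}(x)$, and
$$h(x)=\lim h(x_k)=\lim(\varepsilon_ng_n+\beta^nPh)(x_k,a_k)\le(\varepsilon_ng_n+\beta^nPh)(x,a)\le h(x).$$
Thus $a\in K_n(x)$. Taking $x_k=x$ also shows that $K_n(x)$ is compact.

Finally, let $(x_k,a_k)\to(x,a)$ in $K_n$. The functions $\varepsilon_ng_n$ and $\beta^nPh$ are both u.s.c., and their sum $h(x_k)$ converges to their sum $h(x)$ at the limit. Hence each converges separately to its value at $(x,a)$. For $n=1$, convergence of the first proves (iii), which is inherited at later stages. Convergence of the second, together with Lemma 3.2, proves (ii). ∎

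**Proof of Theorem 1.** Let $K_*$ be the intersection of the sets $K_n$. It is Borel, and its sections are intersections of decreasing nonempty compact sets. It therefore contains the graph of a Borel function on $S$, which gives a stationary policy staying in $K_*$ from every state.

By Lemma 3.1, every policy that stays in $K_*$ has $M_n(x,\pi)=v_n(x)$ for all $n\le N$. For any other policy there is a least $n$ such that it does not stay in $K_n$. That policy has $M_j(x,\pi)=v_j(x)$ for $j<n$ and $\varepsilon_nM_n(x,\pi)<\varepsilon_nv_n(x)$, so it is strictly worse. ∎

If $S$ is finite, the sets $K_n$ are eventually constant even when the action sets are infinite. Indeed, for fixed $x$, each $Q_j(x,a)-v_j(x)$ is a polynomial in $r(x,a)$ and the numbers $p(y\mid x,a)$. By Hilbert's basis theorem, finitely many of these polynomials have the same common zeros as all of them. This extends the first assertion of Theorem 3 in [5].

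## 4. No other criterion always has a stationary optimal policy

**Theorem 2.** *Fix $\beta\in(0,1)$, and let $\succeq$ be a preorder on $\mathcal P$ satisfying (A1) and (A2). For models with discount factor $\beta$, the following are equivalent.*

(a) *The relation $\succeq$ is a moment order.*

(b) *Every finite model has a stationary policy whose return law, from each state, is $\succeq$ that of every policy.*

(c) *For every finite model and initial state, some randomized stationary policy has a return law that is $\succeq$ that of every deterministic Markov policy.*

Theorem 1 shows that (a) implies (b), the case $N=0$ being trivial. Clearly (b) implies (c). We assume (c) until the proof is complete.

We first transfer the relation to signed measures. Let $V$ be the space of finite signed measures with bounded support and total mass zero, and let $\|\cdot\|$ be the total variation norm. Each $w\in V$ can be written as $c(\mu-\nu)$ with $c>0$ and $\mu,\nu\in\mathcal P$. Write $w\succeq0$ if $\mu\succeq\nu$.

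This does not depend on the representation. If also $w=c'(\mu'-\nu')$ and $q=c/(c+c')$, then
$$q\mu+(1-q)\nu'=q\nu+(1-q)\mu'.$$
Comparing this law with $q\nu+(1-q)\nu'$ and using (A1) shows that $\mu\succeq\nu$ is equivalent to $\mu'\succeq\nu'$.

Call a Borel family $w_\theta\in V$ *bounded* if its norms are bounded and its supports lie in one bounded interval. For such a family and a finite positive measure $\sigma$,
$$w_\theta\succeq0\ \text{ for all }\theta\quad\Longrightarrow\quad\int w_\theta\,d\sigma\succeq0.\tag{4.1}$$
To see this, choose $C>\sup\|w_\theta\|$. Complete $w_\theta^+/C$ and $w_\theta^-/C$ to probability laws by adding the same mass at $0$, and apply (A2).

In particular, $\{w:w\succeq0\}$ is a convex cone. We write $w\succeq w'$ for $w-w'\succeq0$, and $\succ$ for the strict relation. We call $w$ *null* if $w\succeq0\succeq w$.

Let $V_k$ consist of the members of $V$ that annihilate all polynomials of degree at most $k$. Let $F_k$ be its subspace of finitely supported measures, and let $F_k(I)$ consist of those supported in $I$. The maps $T_ax=a+\beta x$ act on measures by taking images, and preserve $F_k$.

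**Lemma 4.1.** *Any two members of $F_0$ are comparable. If $w\in F_0$ and $w\succ0$, then $T_aw\succeq0$ for every real $a$.*

**Proof.** After rescaling, write $w=\mu-\nu$ with finitely supported laws $\mu,\nu$. For $\theta\in\{0,\tfrac12\}$ consider the following model.

- The initial state pays $0$. It leads to a decision state with probability $1-\theta$, and to a delay state with probability $\theta$.
- The delay state pays $a/\beta$ and leads to the decision state.
- The decision state pays $0$ and has two actions. They draw $y$ from $\mu$ and from $\nu$, respectively, and lead to an absorbing state that pays $(1-\beta)\beta^{-2}y$ per period.

The return is $y$ if the decision is made at time 1, and $a+\beta y$ if it is made at time 2. Suppose that the first action has probability $q_1$ at time 1 and $q_2$ at time 2. The return law is then
$$\rho+(1-\theta)q_1w+\theta q_2T_aw,$$
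where $\rho$ does not depend on the policy. The policy supplied by (c) has $q_1=q_2=q$.

For $\theta=0$ we obtain $qw\succeq0$ and $(q-1)w\succeq0$. Hence $w\succeq0$ or $-w\succeq0$, which proves comparability.

For $\theta=\tfrac12$, comparison with $(q_1,q_2)=(1,0)$ gives $(q-1)w+qT_aw\succeq0$. This is impossible if $w\succ0\succ T_aw$. Comparability now gives the second assertion. ∎

For the next three lemmas, fix $k\ge0$ and a bounded open interval $I$, symmetric about $0$, such that $F_k(I)$ has a member that is not null.

**Lemma 4.2.** *There are a subspace $\mathcal D\subset V$ containing $F_k(I)$, a linear functional $\varphi$ on $\mathcal D$, and $w_*\in F_k(I)$ with $\varphi(w_*)=1$, such that:*

(i) *$\varphi(w)>0$ implies $w\succ0$, and $w\succeq0$ implies $\varphi(w)\ge0$;*

(ii) *$|\varphi(w)|\le\|w\|$ on $F_k(I)$;*

(iii) *if $w_\theta\in\mathcal D$ is a bounded family, $\theta\mapsto\varphi(w_\theta)$ is bounded and Borel, and $\sigma$ is a finite signed measure, then $\int w_\theta\,d\sigma$ lies in $\mathcal D$ and has $\varphi$-value $\int\varphi(w_\theta)\,d\sigma$.*

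**Proof.** The unit ball of $F_k(I)$ contains no infinite sequence with $w_1\succ0$ and $w_{n+1}\succeq2w_n$. Otherwise (4.1) would give
$$-w_1=\sum_{n\ge1}2^{-n}(w_{n+1}-2w_n)\succeq0 .$$
By comparability the ball has a member that is $\succ0$. It therefore has a member $w^\circ\succ0$ such that no member of the ball is $\succeq2w^\circ$. Put $w_*=2w^\circ$. Comparability gives
$$-\|w\|w_*\preceq w\preceq\|w\|w_*\qquad(w\in F_k(I)).\tag{4.2}$$

Let $\mathcal D$ be the set of $w\in V$ for which some real $t$ satisfies
$$(t-\delta)w_*\preceq w\preceq(t+\delta)w_*\qquad\text{for all }\delta>0.$$
Since $w_*\succ0$, this $t$ is unique, and we call it $\varphi(w)$. Linearity and (i) follow from the definition. For $w\in F_k(I)$, comparability and (4.2) show that $t=\sup\{s:w\succeq sw_*\}$ has the required property and that $|t|\le\|w\|$.

For (iii) with $\sigma$ positive, apply (4.1) to the two families $\delta w_*\pm(w_\theta-\varphi(w_\theta)w_*)$. The Jordan decomposition of $\sigma$ gives the general case. ∎

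Put $J=(1-\beta)I$. For $a\in J$ the open interval $T_aI$ lies in $I$. These intervals cover $I$, because $x=T_{(1-\beta)x}x$.

**Lemma 4.3.** *There is a constant $c>0$ such that $\varphi(T_aw)=c\,\varphi(w)$ for all $a\in J$ and $w\in F_k(I)$.*

**Proof.** On $F_k(I)$, Lemmas 4.1 and 4.2 show that $\varphi(w)>0$ implies $\varphi(T_aw)\ge0$. Apply this to $\delta w_*\pm(w-\varphi(w)w_*)$ and let $\delta\downarrow0$. We obtain
$$\varphi(T_aw)=c(a)\varphi(w),\qquad\text{where}\quad 0\le c(a)=\varphi(T_aw_*)\le\|w_*\|.$$

We first show that $c(\cdot)$ is not identically zero. Refine the support of $w_*$ to a finite grid within its convex hull. The divided difference on any $k+2$ consecutive grid points is a member of $F_k(I)$ with nonzero mass at each of them. Subtracting multiples of these from left to right reduces $w_*$ to a member of $F_k$ supported on $k+1$ points, which must be zero. So $w_*$ is a linear combination of these divided differences, and one of them, $w'$, has $\varphi(w')\ne0$.

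The convex hull is compact and is covered by the intervals $T_aI$. If the grid is fine enough, $w'$ is therefore supported in some $T_{a_0}I$ with $a_0\in J$. Then $w'=T_{a_0}w''$ with $w''\in F_k(I)$, and so $c(a_0)>0$.

Next, the identity $T_{a+\beta h}T_{a'}=T_aT_{a'+h}$, applied to $w_*$, gives
$$c(a+\beta h)\,c(a')=c(a)\,c(a'+h)\tag{4.3}$$
whenever the four arguments lie in $J$. Take $a'=a_0$, and choose $\eta>0$ with $(a_0-\eta,a_0+\eta)\subset J$. If $c(a)=0$, then $c$ vanishes at all points of $J$ at distance less than $\beta\eta$ from $a$. Repeating this step would give $c(a_0)=0$. Hence $c>0$ throughout $J$.

Put $\ell(h)=\log c(h)-\log c(0)$. This function is bounded above. Taking $a=a'=0$ in (4.3) gives $\ell(\beta h)=\ell(h)$. Taking only $a=0$ then gives
$$\ell(a'+h)=\ell(a')+\ell(h)\qquad(a',\,h,\,a'+h\in J).$$
Let $h\in J$ and let $j$ be any integer. Choose $n$ with $|j|\beta^n\le1$. Then
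$$j\,\ell(h)=j\,\ell(\beta^nh)=\ell(j\beta^nh)\le\sup\ell<\infty .$$
Since $j$ is arbitrary, $\ell(h)=0$. ∎

**Lemma 4.4.** *There is $\kappa\ne0$ such that every $w\in V_k$ supported in $I$ lies in $\mathcal D$ and satisfies $\varphi(w)=\kappa\,m_{k+1}(w)$.*

**Proof.** Put $I'=\beta I\cap J$, and let $\tau_a$ denote translation by $a$. Each $w\in F_k(I')$ is $T_0w''$ for some $w''\in F_k(I)$, and then $\tau_aw=T_aw''$. Lemma 4.3 gives
$$\varphi(\tau_aw)=\varphi(w)\qquad(w\in F_k(I'),\ a\in J).\tag{4.4}$$

For $w\in F_k(I')$ define
$$G_w(x)=\int (x-y)_+^k\,w(dy),$$
where $z_+^0$ is the indicator of $z\ge0$. Since $w$ annihilates polynomials of degree at most $k$, the function $G_w$ vanishes outside the convex hull of the support of $w$. It is bounded, and integrating up to a point $z$ beyond that support gives
$$\int G_w(x)\,dx=\frac1{k+1}\int(z-y)^{k+1}w(dy)=\frac{(-1)^{k+1}}{k+1}\,m_{k+1}(w).$$

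For $w,w'\in F_k(I')$ we have the identity of measures
$$\int_J (\tau_aw)\,G_{w'}(a)\,da=\int_J(\tau_aw')\,G_w(a)\,da,$$
since both sides have density $\iint(x-y-y')_+^k\,w(dy)\,w'(dy')$. By (4.4), $\varphi$ is constant on each of the two families of translates. Lemma 4.2(iii) therefore applies and gives
$$\varphi(w)\,m_{k+1}(w')=\varphi(w')\,m_{k+1}(w).$$
Take for $w'$ a divided difference on $k+2$ points, so that $m_{k+1}(w')=1$. Then $\varphi=\kappa'm_{k+1}$ on $F_k(I')$, with $\kappa'=\varphi(w')$.

Fix $n$ with $\beta^nI\subset I'$. For $w\in F_k(I)$,
$$c^n\varphi(w)=\varphi(T_0^nw)=\kappa'\beta^{n(k+1)}m_{k+1}(w).$$
Thus $\varphi=\kappa m_{k+1}$ on $F_k(I)$ for a constant $\kappa$. It is nonzero because $\varphi(w_*)=1$.

To pass to general measures, choose distinct points $x_0,\dots,x_k\in I$ with Lagrange interpolation polynomials $l_0,\dots,l_k$. With $\delta_x$ the unit mass at $x$, put
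$$e_x=\delta_x-\sum_{i=0}^kl_i(x)\delta_{x_i}\qquad(x\in I).$$
This is a bounded family in $F_k(I)$. Every $w\in V_k$ supported in $I$ satisfies
$$w=\int e_x\,w(dx).\tag{4.5}$$
The function $\varphi(e_x)=\kappa m_{k+1}(e_x)$ is a polynomial in $x$, so Lemma 4.2(iii) completes the proof. ∎

**Proof of Theorem 2.** Fix $k\ge0$. Suppose first that every member of $F_k$ is null. The representation (4.5) is valid on every bounded open interval. Applying (4.1) to $\pm e_x$ and to the measures $w^+$ and $w^-$ shows that every $w\in V_k$ is null.

Otherwise Lemma 4.4 applies to all sufficiently large symmetric intervals $I$. The sign of $\kappa$ is the same for all of them. Indeed, any two support a common $w\in F_k$ with $m_{k+1}(w)=1$, and that sign decides whether $w\succ0$ or $w\prec0$. Call the sign $\varepsilon_{k+1}$. Then
$$w\in V_k,\quad\varepsilon_{k+1}m_{k+1}(w)>0\quad\Longrightarrow\quad w\succ0.\tag{4.6}$$

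Let $N$ be the least $k$ for which every member of $F_k$ is null, with $N=\infty$ if there is none. Take $\mu,\nu\in\mathcal P$. If their moments first differ at an index $n\le N$, then (4.6) with $k=n-1$ ranks them strictly, as the moment order does. If their first $N$ moments agree and $N$ is finite, then $\mu-\nu\in V_N$ is null. If all their moments agree, then $\mu=\nu$ by the Weierstrass approximation theorem. Hence $\succeq$ is the moment order of $\varepsilon$. ∎

One further requirement singles out the criterion of [5]. Say that a criterion *respects risk aversion* if $\mu\succ\nu$ whenever all the utilities $-e^{-\lambda x}$, $\lambda>0$, strictly prefer $\mu$ to $\nu$.

**Corollary.** *Jaquette's moment order is the only preorder on $\mathcal P$ that satisfies (A1) and (A2), respects risk aversion, and has property (c).*

**Proof.** His order respects risk aversion, as the first nonzero Taylor coefficient of $-\int e^{-\lambda x}d(\mu-\nu)$ shows.

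Conversely, a preorder with these properties is a moment order by Theorem 2. Let $w_n=-(\delta_0-\delta_1)^{*n}$, where the power is a convolution power. Then
$$-\int e^{-\lambda x}\,dw_n=(1-e^{-\lambda})^n>0\qquad(\lambda>0),$$
so $w_n\succ0$. Since $w_n\in V_{n-1}$ and $m_n(w_n)=(-1)^{n+1}n!$, we get $N\ge n$ and $\varepsilon_n=(-1)^{n+1}$ for every $n$. ∎

## 5. Both axioms are needed

**Theorem 3.** *There are two complete preorders on $\mathcal P$ that have property (b) of Theorem 2 for every $\beta\in(0,1)$ and are not moment orders. The first satisfies (A2). The second satisfies (A1), and satisfies (A2) for countable index sets.*

**Proof.** *The first preorder* ranks laws by the minimum of their support. If $\int\nu_\theta\,d\sigma$ is supported in $[z,\infty)$, then so is almost every $\nu_\theta$, and hence so is almost every $\mu_\theta\succeq\nu_\theta$. This proves (A2). Mixing with a low point mass destroys strict preferences, so (A1) fails and the preorder is not a moment order.

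In a finite model, the contraction principle gives a solution of
$$v(x)=\max_a\Big\{r(x,a)+\beta\min_{y:\,p(y\mid x,a)>0}v(y)\Big\}.$$
A stationary policy of maximizers has $R\ge v(x)$ almost surely. Under any policy, there is positive probability that the first $t$ transitions all go to minimizing successors. On that event $Y_t+\beta^tv(X_t)\le v(x)$, so $R\le v(x)+O(\beta^t)$. Letting $t\to\infty$ proves (b).

*The second preorder* prefers the larger mean and, for equal means, the larger total mass of atoms. Both quantities are affine under countable mixtures on a bounded interval, which gives the stated axioms. The laws $\delta_0$ and $(\delta_{-1}+\delta_1)/2$ are indifferent, and both are strictly better than the uniform law on $[-1,1]$. No moment order ranks these three laws in this way.

Consider a finite model. By Lemma 3.1 with $\varepsilon_1=1$, the policies of greatest mean are those that stay in $K_1$, so we restrict the actions to $K_1$. Then $Z_t=Y_t+\beta^tv_1(X_t)$ is a martingale, and for some constant $C$,
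$$|R-Z_t|\le C\beta^t,\qquad Z_{t+1}-Z_t=\beta^{t+1}\{v_1(X_{t+1})-Pv_1(X_t,A_t)\}.$$
Call a pair $(x,a)$ *noisy* if $v_1$ is not constant on the support of $p(\cdot\mid x,a)$, and *quiet* otherwise. Let $\Gamma$ be the event that noisy pairs occur only finitely often. We claim that the total mass of the atoms of $R$ is $\Pr(\Gamma)$.

On $\Gamma$ the martingale is eventually constant, so $R$ lies in a fixed countable set. In the other direction, fix a real $z$, and let $p_0$ be the least positive transition probability. There is a constant $\eta>0$ such that, given a noisy pair at time $t$, the event $|Z_{t+1}-z|\ge\eta\beta^t$ has conditional probability at least $p_0$. On that event put $u=\Pr(R=z\mid\mathcal F_{t+1})$. Since $R-Z_{t+1}$ has conditional mean zero, $u\eta\le(1-u)C$. Thus at each noisy time
$$\Pr(R\ne z\mid\mathcal F_t)\ge p_0\eta/(\eta+C).$$
By Lévy's zero–one law, $\{R=z\}\subset\Gamma$ almost surely. This proves the claim.

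It remains to maximize $\Pr(\Gamma)$. Let $H_0=S$, and let $H_{j+1}$ be the set of states having a quiet action with all successors in $H_j$. These sets decrease to a set $H$ in at most $|S|$ steps. Within $H$, a stationary rule stays in $H$ and uses only quiet pairs.

By induction on $j$, from a state outside $H_j$ every policy uses a noisy pair within $j$ steps with probability at least $p_0^j$. Hence almost every path that never reaches $H$ has infinitely many noisy times, and $\Pr(\Gamma)\le\Pr(\text{reach }H)$.

In a finite model, one stationary policy maximizes the probability of reaching a given set from every state ([1], Section 10.6.1). Using that policy outside $H$ and the quiet rule inside $H$ attains the largest value of the bound. This proves (b). ∎

## 6. Acknowledgments

Several ideas used here are due to others. The successive restriction of action sets by the moment recursion comes from Jaquette [5], and selection by countably many successive maximizations is also Krylov's method [8]. Conditions (S) and (W) follow Schäl [13], and (2.1) is a growth condition in the manner of Lippman [9]. The leading functional in Lemma 4.2 comes from Hausner's theory of lexicographic utility [4]. Its existence rests on a St. Petersburg argument of the kind used by Blackwell and Girshick [3]; Russell [12] develops the corresponding representation theory without continuity.
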